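# The Price of Obeying Causal Bounds in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounded log implies valid bounds on the causal transition model of a POMDP. Gasse et al. (2023) learn a model that obeys these bounds, and argue that the smaller hypothesis space saves online data. We show that for evaluation and planning it can cost far more online data than discarding the log. This holds for every learner that obeys the bounds and commits to its model before the task is known. Assuming a fixed initial observation, we lower-bound the worst-case bias of such learners for every log and deterministic policy. When the expert's probability of taking the policy's first action is bounded away from 0 and 1, constrained maximum likelihood matches the bound up to a factor $O(\sqrt{\log 2T})$, where $T$ is the horizon. On a family with four hidden states and $N+1$ observations, the best worst-case error from $n$ online episodes is $\Theta(\min\{1,\sqrt{N/n}\})$ if the bounds are obeyed, and at most $1/(2\sqrt n)$ if the log is discarded. On a family with binary observations, a known reward and exponentially many hidden states, obeying the bounds raises the cost of evaluating a policy not announced in advance from $O(1/\varepsilon^2)$ to $\Theta(2^T/\varepsilon^2)$ episodes.

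## 1 Introduction

It seems that learning a true fact should never make us worse at prediction. If hospital records show that 30% of all patients took a drug and recovered, then at least 30% would recover if everyone took it, however the physicians chose whom to treat. If a small trial reports 25%, raising the estimate to 30% can only bring it closer to the truth. But what if we have a million such facts, one for each course an illness can take, and we want a single model that respects them all?

This question arises in the work of Gasse, Grasset, Gaudron and Oudeyer [10]. Their *augmented* method fits one latent model to online episodes and to the log of an expert who sees the hidden state. They prove that, with an infinite log, the fitted model satisfies a sequential version of Manski's bounds, and they conclude that it is more sample-efficient than a model fitted to online data alone. They leave finite logs, latent-free models and large sequence models to future work.

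We prove a limit that applies to all these variants as soon as they enforce the bounds. Empirical frequencies err in both directions, and their errors cancel in an expected return. Enforcing a bound removes errors in one direction only, so the remaining errors add up. No way of enforcing the bounds avoids this. We make three contributions.

1. We reduce learning under the bounds to constrained estimation on a tree (Section 3).
2. For every log with a fixed initial observation, we prove worst-case lower bounds on the evaluation bias and planning regret of models learned before the task is known. We also give an upper bound for the estimator of [10] (Section 4).
3. We obtain rates that are sharp up to constants on two families of problems, and show that the harm persists with a large finite log (Section 5).

## 2 Background

### 2.1 Notation

All sets are finite. We write $z_+=\max\{z,0\}$, TV for total variation distance, and $Q(f)$ for the expectation of $f$ under $Q$. The number of online episodes is $n\ge1$, and
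$$\varphi(b)=\min\{b,\sqrt{b/n}\},\qquad b\in[0,1].$$
This is the scale of the sampling error on a small probability $b$.

### 2.2 Standard and privileged regimes

We consider episodic POMDPs with horizon $T$, actions $\mathcal A$ and observations $\mathcal O$, where $|\mathcal A|,|\mathcal O|\ge2$. A history is $h_t=(o_0,a_0,\dots,o_t)$. **Throughout, $o_0$ is a fixed symbol.** As in [10], a standard policy sees only the history, while a privileged policy also sees the hidden state.

The *log* is the law $p$ of the episodes of a privileged expert. We write $p(h)$ and $p(h,a)$ for the probabilities that such an episode begins with $h$ and with $(h,a)$. An *environment for $p$* is a POMDP together with a privileged policy that generates $p$.

### 2.3 Causal bounds

A *causal model* is a kernel $q(o\mid h,a)$ describing the response to a standard policy. We put $q(h_t)=\prod_{s<t}q(o_{s+1}\mid h_s,a_s)$.

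**Definition 1** (Coherence). *A causal model is* coherent *if $q(h)\ge p(h)$ for every history $h$.*

This is the lower bound in Theorem 1 of [10]. Without a limit on the number of hidden states, the log implies nothing more.

**Lemma 1.** *A causal model is coherent if and only if some environment for $p$ has the same probabilities $q(h)$.*

*Proof.* See Appendix A. □

**Guiding example.** *We vary the door problem of [10]. A light, invisible to you, is red or green with equal probability. Button A opens the door with probability 0.6 whatever the light. Button B opens it exactly when the light is green. After each press, a screen shows one of $N$ pictures, uniformly and independently of everything else. You want the door open, so you should press A. The expert sees the light and acts optimally, pressing A on red and B on green. For every picture $i$,*
$$p(\mathrm A,\text{open},i)=\tfrac{0.3}N,\quad p(\mathrm A,\text{closed},i)=\tfrac{0.2}N,\quad p(\mathrm B,\text{open},i)=\tfrac{0.5}N,\quad p(\mathrm B,\text{closed},i)=0.$$

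## 3 Model learning as estimation on a tree

Fix a deterministic standard policy $\pi$. The histories whose actions agree with $\pi$ form a tree with root $h_0$ and $|\mathcal O|^T$ leaves. We identify each node with the set of leaves below it. Running $\pi$ in a causal model gives a law $Q$ on the leaves. For a coherent model this law belongs to
$$\mathcal K=\{Q:\ Q(v)\ge p(v)\text{ for every node }v\}.$$

**Lemma 2.** *Every $Q\in\mathcal K$ is the law under $\pi$ of a coherent model $q_Q$ with the following property. An episode of any standard policy in $q_Q$ can be simulated from $p$ and one draw from $Q$.*

*Proof.* See Appendix A. □

An *antichain* is a set of non-root nodes, none of which is a prefix of another. Our results involve three quantities, with maxima taken over antichains $C$:
$$u=1-p(h_0,\pi(h_0)),\qquad \Phi=\max_C\sum_{v\in C}\varphi(p(v)),\qquad \nu(Q)=\max_C\sum_{v\in C}\big(p(v)-Q(v)\big)_+ .$$

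The number $u$ is the probability that the expert's first action differs from that of $\pi$. The *violation* $\nu(Q)$ vanishes exactly on $\mathcal K$. The number $\Phi$ measures how diverse the log is along $\pi$. For instance, for every $t\ge1$, it is at least the probability that the expert follows $\pi$ up to time $t$ and produces a history with $p(h_t)\le1/n$.

**Guiding example.** *For the policy that presses B, $u=1/2$ and $\Phi=\min\{1/2,\sqrt{N/(2n)}\}$. The irrelevant pictures keep $\Phi$ at $1/2$ until $n=2N$.*

## 4 The price of coherence

### 4.1 Problem statement

A *learner* knows $p$ and $\pi$. It plays $n$ episodes with standard policies, which it may choose adaptively and at random. It then returns a causal model $\hat q$, whose law under $\pi$ we denote by $\hat Q$. The learner is *coherent* if its output always is. We place no restriction on its architecture or computation.

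As in [10], the learning step does not use the task. A return $f$ with values in $[0,1]$, fixed independently of the data, is revealed afterwards, and the value $Q(f)$ is estimated by $\hat Q(f)$.

The baseline discards the log, runs $\pi$, and reports the empirical law $\bar Q$. In every environment and for every $f$, it is unbiased and satisfies
$$\mathbb E|\bar Q(f)-Q(f)|\le\frac1{2\sqrt n}.\tag{1}$$
How close to (1) can a coherent learner come?

### 4.2 Theoretical analysis

Our main result says that a model must be biased or must violate the bounds.

**Theorem 1** (Evaluation). *For every $p$, $\pi$, $n$ and every learner, there are an environment for $p$ and a set $F$ of leaves such that*
$$\big|\mathbb E\,\hat Q(F)-Q(F)\big|+\mathbb E\,\nu(\hat Q)\ \ge\ \frac{u}{228}\min\{1,\Phi\}.$$
*For a coherent learner, the second term is zero.*

*Proof.* See Appendix B. □

The idea is to consider, for each of many nodes $v$, three environments in which $Q(v)-p(v)$ is $0$, $\delta$ and about $2\delta$, with $\delta$ below the noise level. We arrange that their likelihoods satisfy $L_1\le 2L_0+L_2/6$ on every sample. The expectations of any nonnegative statistic then satisfy the same inequality, but the three targets do not. Coherence makes $\hat Q(v)-p(v)$ nonnegative, so it must be biased. Averaging over environments makes these biases accumulate.

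The loss carries over to decisions. In the *go/no-go task* $(F,\theta)$, an episode earns $\theta\in[0,1]$ if its first action is not $\pi(h_0)$. Otherwise it earns 1 if it belongs to $F$, and 0 if not. The baseline follows $\pi$ when $\bar Q(F)\ge\theta$ and opts out otherwise. By (1), its expected regret is at most $1/(2\sqrt n)$.

**Theorem 2** (Planning). *For every $p$, $\pi$, $n$ and every coherent learner, there are an environment for $p$ and a go/no-go task on which acting optimally for $\hat q$ has expected regret at least $c\,u\min\{1,\Phi\}$. Here $c>0$ is a universal constant.*

*Proof.* See Appendix B. □

For the converse, define the *augmented estimator* as the learner that runs $\pi$ and maximizes the online likelihood over coherent models. By Lemma 1, this is the estimator of [10] with an infinite log and a large enough latent space.

**Theorem 3** (Upper bound). *In every environment for $p$ and for every $f$ with values in $[0,1]$, the augmented estimator satisfies*
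$$\mathbb E|\hat Q(f)-Q(f)|\le\frac1{2\sqrt n}+\min\Big\{\big(1+\sqrt{1+2\ln T}\big)\Phi,\ \tfrac12\sqrt{|\mathcal O|^T/n}\Big\}.$$

*Proof.* See Appendix C. □

The children of the root form an antichain, and $\varphi(b)\ge b/\sqrt n$. Hence $\Phi\ge(1-u)/\sqrt n$. If $u$ is bounded away from 0 and 1, the minimax error of coherent learners is therefore $\min\{1,\Phi\}$ up to a factor $O(\sqrt{\log 2T})$. In this regime no coherent method improves on the worst-case error of the augmented estimator by more than that factor. All of them lose to the baseline once $\min\{1,\Phi\}\gg1/\sqrt n$.

**Guiding example.** *Press each button $n\le N/5$ times and maximize the likelihood over coherent models. Six latent states realize all these models: two for the expert's choice, and four for the pairs of expert's choice and button pressed. So this is the method of [10] with an infinite log and any latent size of at least six.*

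*For each button $a$, the first-order conditions give $\hat Q_a(o)=\max\{p(a,o),\lambda_a\bar Q_a(o)\}$, where $\lambda_a$ normalizes. At least $4/5$ of the pictures were never seen with that button. Summing over $o$ gives $1\ge\lambda_{\mathrm B}+0.4$ and $1\le\lambda_{\mathrm A}+0.5$. It follows that*
$$\hat Q_{\mathrm B}(\text{closed})\le0.6\,\bar Q_{\mathrm B}(\text{closed}),\qquad \hat Q_{\mathrm A}(\text{closed})\ge0.5\,\bar Q_{\mathrm A}(\text{closed})+0.16 .$$
*By Hoeffding's inequality, with probability at least $1-4e^{-n/200}$ these two frequencies are strictly within $0.05$ of $0.5$ and $0.4$. The online data alone then select A. The augmented model selects B, because $0.33<0.335$. With a million pictures, this happens with probability above $0.999$ for every $n$ from 2,000 to 200,000.*

### 4.3 Using the bounds without paying the price

The log itself is harmless. The set $\{Q'(f):Q'\in\mathcal K\}$ is an interval containing $Q(f)$, so clipping $\bar Q(f)$ to it never increases the error. Theorem 1 shows that the clipped values cannot in general come from one coherent model.

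A coherent model can also do well if $M\ge2$ returns $f_1,\dots,f_M$ are announced in advance. Choose $\hat Q\in\mathcal K$ to minimize $\max_j|\hat Q(f_j)-\bar Q(f_j)|$. The true $Q$ is a candidate, so the sub-Gaussian maximal inequality gives
$$\mathbb E\max_j|\hat Q(f_j)-Q(f_j)|\le2\,\mathbb E\max_j|\bar Q(f_j)-Q(f_j)|\le\sqrt{2\ln(2M)/n}.\tag{2}$$
Section 5.1 shows that the logarithm is necessary in the worst case, even if each return is judged separately.

### 4.4 Limitations

The lower bounds are worst-case over environments and tasks, and we have not optimized their constants. They use only the expert's departures from $\pi$ at the first step. Some departure is needed, since $\mathcal K$ is a single point if the expert always follows $\pi$. We have not determined the rate when departures occur only later, nor whether the factor $\sqrt{\log 2T}$ is necessary. The tasks in Theorem 2 have action-dependent returns, which are more general than the rewards in [10]. The guiding example uses a reward of their form.

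Our results do not contradict the likelihood gains reported in [10]. A model can fit better overall and still be much more biased on a given return.

## 5 Two families of problems

### 5.1 Four hidden states and many observations

Let $T=1$, $\mathcal A=\{\mathrm A,\mathrm B\}$ and $\mathcal O=\{0,\dots,N\}$, and let $\pi$ play A. The initial state is $s_{\mathrm A}$ or $s_{\mathrm B}$ with equal probability. Both emit 0, and the expert plays $a$ in state $s_a$. Action B leads to $s_{\mathrm B}$. Action A leads from $s_{\mathrm A}$ to a state that emits uniformly on $\{1,\dots,N\}$, and from $s_{\mathrm B}$ to a state with an unknown emission law. These environments all have the same log. Put $\rho=\min\{1,\sqrt{N/n}\}$.

**Corollary 1.** *On this family, the following hold.*

*(a) The minimax value of $\mathbb E|\hat Q(f)-Q(f)|$ for coherent learners, over environments and rewards $f:\mathcal O\to[0,1]$, lies between $\rho/912$ and $2\rho$.*

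*(b) Suppose that only $m$ logged episodes are available and that the online actions are chosen in advance. Consider any exact maximizer of the joint likelihood in equation (5) of [10], with any latent size of at least four. For some environment and some $F$, its bias is at least $\rho/912-2\sqrt{N/m}$ in absolute value.*

*Proof.* See Appendix D. □

For small $\varepsilon$, coherence thus raises the number of online episodes needed for error $\varepsilon$ from $O(1/\varepsilon^2)$ to $\Theta(N/\varepsilon^2)$. Part (b) gives bias of order $\rho$ as soon as $m$ is a large enough constant multiple of $\max\{n,N\}$.

The lower bound uses only indicators of subsets of $\{1,\dots,N\}$. Taking $N=\lfloor\log_2M\rfloor$ and announcing all of them forces an error of order $\min\{1,\sqrt{\log M/n}\}$ on one of them, which matches (2).

### 5.2 A known reward and a long horizon

Let $T\ge2$ and $\mathcal A=\mathcal O=\{0,1\}$. The last observation copies the last action, and the return is that observation. All learners know both facts.

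With probability $1/2$, the expert plays 0 throughout and sees uniform bits $o_1,\dots,o_{T-1}$. Otherwise it plays 1 followed by zeros and sees only zeros. For $F\subseteq\{0,1\}^{T-1}$, the policy $\pi_F$ plays 0 for $T-1$ steps, and then plays 1 exactly when $(o_1,\dots,o_{T-1})\in F$. We allow all environments with this log and this last step. Those used in the proof have exponentially many hidden states.

**Corollary 2.** *For coherent learners, the minimax expected error in the value of $\pi_F$, over these environments and all $F$, is $\Theta(\min\{1,\sqrt{2^T/n}\})$. A model made of the online frequencies and the copy rule has expected error at most $1/(2\sqrt n)$ for every $F$.*

*Proof.* See Appendix D. □

## 6 Related work

**Causal bounds in RL.** The bounds go back to Manski [15] and Robins [16]. Their sharpness in sequential problems is studied in [2; 6], and we regard Lemma 1 as folklore. Zhang and Bareinboim [17; 18] use such bounds to truncate confidence regions for a known reward. This is close in spirit to the clipping of Section 4.3 and is not subject to our lower bounds. Other negative results limit what can be gained or certified with observational data [5; 8]. Ours show that a whole class of valid ways of using such data is worse than not using them.

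**Estimation under constraints.** Unbiased estimators often cannot stay within the parameter range [11; 13]. In order-restricted inference, restricted maximum likelihood can fail badly on one coordinate as the dimension grows [12; 14]. The first results are qualitative, and the second concern a particular estimator. Minimax results for constrained multinomials under global losses in fixed dimension [4] do not show the effect. We know of no earlier dimension-sharp bias bound for all estimators obeying such constraints. The bias–variance bounds of [7] show that small bias forces large variance, whereas Theorem 1 holds whatever the variance.

**One model for many queries.** Asking one estimate to be accurate for each of many functionals is the plug-in problem of Bickel and Ritov [3]. The closest result we know is due to Abowd et al. [1]. They show that a purely differentially private dataset with nonnegative weights loses, in squared error, either a factor $\log^2d$ on one of $d$ point queries or a factor $d^2$ on their sum. Nonnegativity is the cause there too, and we share their per-query criterion. Our bound needs no privacy constraint, gives the full dimension factor with no logarithmic alternative, and is stated for each log separately.

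**Techniques.** Our three-point inequality is a perturbed form of the log-convexity of exponential families, and the averaging over environments follows Assouad's method. The exchange argument in Appendix C is standard for polymatroids [9].

## 7 Discussions

Shrinking a hypothesis space by valid causal bounds does not by itself save online data. On the two families above, a coherent model that is accurate for each task separately needs as many episodes, up to constants, as learning the whole trajectory law in total variation. Changing the architecture cannot help, because the proofs use only the bounds. What does help is to apply the bounds after the task is known, or to fit the model to a limited list of tasks. It remains open which structured classes of tasks a single coherent model can serve at the rate (1).

## References

[1] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021.

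[2] A. Alvarez and S. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

[3] P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.

[4] D. Braess and H. Dette. The asymptotic minimax risk for the estimation of constrained binomial and multinomial probabilities. *Sankhyā*, 2004.

[5] S. Chen, B. Zhang and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv preprint, 2021.

[6] R. Cornish, M. F. Taufiq, A. Doucet and C. Holmes. Causal falsification of digital twins. arXiv:2301.07210, 2023.

[7] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[8] J. Fawkes et al. The hardness of validating observational studies with experimental data. arXiv:2503.14795, 2025.

[9] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

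[10] M. Gasse, D. Grasset, G. Gaudron and P.-Y. Oudeyer. Using confounded data in latent model-based reinforcement learning. *TMLR*, 2023.

[11] W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *JASA*, 1984.

[12] J. T. G. Hwang and S. D. Peddada. Confidence interval estimation subject to order restrictions. *Ann. Statist.*, 1994.

[13] P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.

[14] C.-I. C. Lee. Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.*, 1988.

[15] C. Manski. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*, 1990.

[16] J. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology*, 1989.

[17] J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: a causal approach. *IJCAI*, 2017.

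[18] J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. *NeurIPS*, 2019.

# Appendices

## A Proofs of Lemmas 1 and 2

We write $hao$ for the history $h$ extended by $(a,o)$. Conditional laws on null events are fixed arbitrarily.

*Proof of Lemma 1.* In any environment, $q(h)$ is a sum over hidden paths. The probability $p(h)$ is the same sum with each term multiplied by the expert's action probabilities. Hence $q(h)\ge p(h)$.

Conversely, let $q$ be coherent. Take hidden states $(h,c)$ with $c\in\mathcal A\cup\{\bot\}$, each emitting the last observation of $h$. Start in $(h_0,c)$ with probability $p(c\mid h_0)$. For histories of length $T$, let $p(c\mid h)$ be any law on $\mathcal A$. Under action $a$, the transitions are as follows.

- From $(h,a)$, move to $(hao,c)$ with probability $p(o\mid h,a)\,p(c\mid hao)$.
- From $(h,c)$ with $c\ne a$, move to $(hao,\bot)$ with probability $\dfrac{q(hao)-p(hao)}{q(h)-p(h,a)}$.

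The numerators in the second rule are nonnegative and sum over $o$ to the denominator. If it vanishes, the transition is arbitrary.

By induction, when the actions of $h$ are imposed, state $(h,c)$ has probability $p(h,c)$ for $c\in\mathcal A$, and state $(h,\bot)$ has probability $q(h)-p(h)$. These sum to $q(h)$. An expert who plays $c$ in state $(h,c)$ never reaches $\bot$ and generates $p$. □

*Proof of Lemma 2.* If $v$ is a node and $a=\pi(v)$, set $q_Q(o\mid v,a)=Q(vao)/Q(v)$. For every other pair, set $q_Q(o\mid h,a)=p(o\mid h,a)$.

Let $v$ be the longest prefix of $h$ that is a node. Then $q_Q(h)$ is $Q(v)$ times the later factors $p(o_{s+1}\mid h_s,a_s)$. The probability $p(h)$ is $p(v)$ times the same factors and some action probabilities. So $q_Q(h)\ge p(h)$.

To simulate an episode, draw a leaf from $Q$ and reveal its observations for as long as the actions agree with $\pi$. From the first disagreement on, sample from $p(o\mid h,a)$. □

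## B Proofs of Theorems 1 and 2

We use only environments that realize models $q_Q$. By Lemma 2, the learner's output is then a function of $n$ independent draws from $Q$ and of a random seed whose law does not depend on $Q$. We call any such function a *statistic*. We may assume $u>0$ and $\Phi>0$.

### B.1 A law at which many bounds are tight

Let $C$ be an antichain attaining $\Phi$, with $p(v)>0$ on $C$. Give each internal node a *default child*: a child outside $C$ if there is one, and otherwise a child with the smallest $p$.

Let $w_1,\dots,w_k$ be the members of $C$ that are not default children. Put $b_i=p(w_i)$ and $\Phi'=\sum_i\varphi(b_i)$. Each default child in $C$ has a sibling among the $w_i$ whose probability is at least as large. Distinct default children have distinct parents, so $\Phi'\ge\Phi/2$.

For an internal node $v$, let $d(v)=p(v)-p(v,\pi(v))$. For a leaf, let $d(v)=p(v)$. Then $d(h_0)=u$, and $p(v)$ is the sum of $d$ over $v$ and its descendants.

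Define a law $Q^\circ$ by sending each mass $d(v)$ from $v$ along default children to a leaf. Let $\ell$ be the leaf reached from the root. No mass enters $w_i$ from above, since $w_i$ is not a default child. Therefore:

- $Q^\circ(w_i)=b_i$ for every $i$.
- The leaf $\ell$ belongs to no $w_i$, and $Q^\circ(\ell)\ge u$.
- After removing mass $u$ from $\ell$, every non-root node $v$ still has mass at least $p(v)$.

### B.2 The family of environments

Set
$$\alpha=\frac1{6\max\{1,\Phi'\}},\qquad\delta_i=\alpha u\,\varphi(b_i),\qquad x_i=\frac{\delta_i}{b_i}\le\frac16,\qquad\Delta=\sum_i\delta_i .$$
Then $\Delta=\frac u6\min\{1,\Phi'\}$, so
$$\frac u{12}\min\{1,\Phi\}\le\Delta\le\frac u6.\tag{3}$$

For $\xi\in\{0,1,2\}^k$, define $Q_\xi$ from $Q^\circ$ by multiplying the mass of every leaf in $w_i$ by $(1+x_i)^{\xi_i}$, and subtracting the total increase from $\ell$. Then $Q_\xi(w_i)=b_i+\eta_i(\xi_i)$, where
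$$\eta_i(0)=0,\qquad\eta_i(1)=\delta_i,\qquad\eta_i(2)=(2+x_i)\delta_i\le3\delta_i .$$
The total increase is at most $3\Delta\le u/2$. Hence $Q_\xi\in\mathcal K$ and $Q_\xi(\ell)\ge u/2$.

### B.3 The three-point inequality

Fix $i$ and all coordinates of $\xi$ except $\xi_i$. Let $Q^{(j)}$ be the law with $\xi_i=j$, and write $b=b_i$ and $x=x_i$. Every leaf $y\ne\ell$ satisfies
$$Q^{(1)}(y)^2=Q^{(0)}(y)\,Q^{(2)}(y).$$

At $\ell$, the three masses are $B_0$, $B_1=B_0-bx$ and $B_2=B_0-bx(2+x)$. Expanding gives $B_1^2-B_0B_2=bx^2(b+B_0)$. We have $b+B_0\le1$, $B_0B_2\ge u^2/4$ and $bx^2=\alpha^2u^2\varphi(b)^2/b\le u^2/(36n)$. Hence
$$B_1^2\le\Big(1+\frac1{9n}\Big)B_0B_2 .$$

Let $L_j$ be the probability of a given sample of $n$ leaves under $Q^{(j)}$. Multiplying over the sample gives $L_1^2\le e^{1/9}L_0L_2\le\frac43L_0L_2$. By the inequality of arithmetic and geometric means,
$$L_1\le2L_0+\tfrac16L_2 .$$

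Put $(c_0,c_1,c_2)=(2,-1,\frac16)$, so that $\sum_j|c_j|=19/6$. Every nonnegative statistic $g_i$ then satisfies $\sum_jc_j\mathbb E_jg_i\ge0$, where $\mathbb E_j$ denotes expectation under $Q^{(j)}$. On the other hand, $\sum_jc_j\eta_i(j)\le-\delta_i/2$. Therefore
$$\sum_jc_j\big(\mathbb E_jg_i-\eta_i(j)\big)\ge\delta_i/2 .$$

Now draw $\xi$ uniformly. Divide the last inequality by 3, average over the other coordinates, and sum over $i$. For any nonnegative statistics $g_1,\dots,g_k$, we obtain
$$\mathbb E\sum_{j=0}^2c_jG_j\ge\frac\Delta6,\qquad\text{where }G_j=\sum_{i:\,\xi_i=j}\big(g_i-\eta_i(j)\big).\tag{4}$$
The expectation is over $\xi$, the data and the seed.

Let $F_j$ be the union of the $w_i$ with $\xi_i=j$. It depends on $\xi$ but not on the data. Write $\operatorname{err}(F)=\hat Q(F)-Q_\xi(F)$.

### B.4 Proof of Theorem 1

Apply (4) with $g_i=(\hat Q(w_i)-b_i)_+$. Put $r_i=(b_i-\hat Q(w_i))_+$, so that $\sum_ir_i\le\nu(\hat Q)$ and
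$$G_j=\operatorname{err}(F_j)+\sum_{i:\,\xi_i=j}r_i .$$
Since every $c_j\le2$, inequality (4) gives
$$\mathbb E\Big[\sum_jc_j\operatorname{err}(F_j)+2\nu(\hat Q)\Big]\ge\frac\Delta6 .$$
This holds conditionally on some value of $\xi$. For that value,
$$\tfrac{19}6\max_j\big|\mathbb E_\xi\operatorname{err}(F_j)\big|+2\,\mathbb E_\xi\,\nu(\hat Q)\ge\frac\Delta6 .$$
For the maximizing $j$, the absolute bias and the expected violation sum to at least $\Delta/19$. Inequality (3) completes the proof. □

### B.5 Proof of Theorem 2

For a coherent learner, $z_i=\hat Q(w_i)-b_i$ is nonnegative. Put $Z=\sum_iz_i$ and apply (4) with $g_i=z_i\mathbf 1\{Z\le4\Delta\}$. For some $\xi$ and $j$, we get $\mathbb E_\xi|G_j|\ge\Delta/19$.

The variable $G_j$ is a number in $[0,4\Delta]$ minus a number in $[0,3\Delta]$, so $|G_j|\le4\Delta$. It follows that
$$\mathbb P_\xi\big(|G_j|>\Delta/38\big)\ge1/152 .$$

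If $Z\le4\Delta$, then $G_j=\operatorname{err}(F_j)$. If $Z>4\Delta$, then $F_*=\bigcup_iw_i$ has $\operatorname{err}(F_*)>\Delta$. So there are a set $F\in\{F_j,F_*\}$ and a sign $\sigma$ with
$$\mathbb P_\xi\big(\sigma\operatorname{err}(F)>\Delta/38\big)\ge1/608 .$$

Put $\theta=Q_\xi(F)+\sigma\Delta/38$. On this event, $\theta$ lies strictly between $Q_\xi(F)$ and $\hat Q(F)$. In particular, $\theta\in[0,1]$.

In any model, the best value among policies that start with $\pi(h_0)$ is the probability of $F$ under $\pi$. Every other first action has value $\theta$. On the event above, a policy that is optimal for $\hat q$ therefore makes the wrong first choice and loses at least $\Delta/38$. Its expected regret is at least $\Delta/(38\cdot608)$, and (3) completes the proof. □

## C Proof of Theorem 3

By Lemma 2, $\hat Q$ maximizes $\sum_y\bar Q(y)\ln Q'(y)$ over $Q'\in\mathcal K$. The maximum is finite almost surely, because the true law is a candidate. We first show that
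$$\mathrm{TV}(\hat Q,\bar Q)\le\nu(\bar Q).\tag{5}$$

Call a node *tight* if $\hat Q(v)=p(v)$. The root is tight. For a leaf $y$ with $\hat Q(y)>\bar Q(y)$, let $v(y)$ be the deepest tight node containing it.

Suppose that $v(y)$ contains a leaf $y'$ with $\hat Q(y')<\bar Q(y')$. Moving a small mass from $y$ to $y'$ lowers only nodes that contain $y$ and lie strictly below $v(y)$. These nodes are not tight, so the move stays in $\mathcal K$. The derivative of the objective along the move is $\bar Q(y')/\hat Q(y')-\bar Q(y)/\hat Q(y)>0$, which contradicts optimality.

Hence $\hat Q\ge\bar Q$ on every leaf of $v(y)$. The inequality is strict at $y$, so $v(y)$ is not the root. The maximal sets among the $v(y)$ form an antichain $C$, and
$$\mathrm{TV}(\hat Q,\bar Q)=\sum_{v\in C}\big(\hat Q(v)-\bar Q(v)\big)=\sum_{v\in C}\big(p(v)-\bar Q(v)\big)\le\nu(\bar Q).$$
This proves (5). By (1) and (5), it remains to bound $\mathbb E\,\nu(\bar Q)$ in two ways.

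First, $p(v)\le Q(v)$ gives $\nu(\bar Q)\le\mathrm{TV}(\bar Q,Q)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{TV}(\bar Q,Q)\le\tfrac12\sum_y\sqrt{Q(y)/n}\le\tfrac12\sqrt{|\mathcal O|^T/n}.$$

Second, put $\lambda=\sqrt{1+2\ln T}\ge1$ and $\varphi_v=\varphi(p(v))$. Then
$$\nu(\bar Q)\le\lambda\Phi+\sum_{v\ne h_0}\big(p(v)-\bar Q(v)-\lambda\varphi_v\big)_+ .$$
If $np(v)\le1$, then $\varphi_v=p(v)$ and the summand is zero. Otherwise $\varphi_v=\sqrt{p(v)/n}$, and $n\bar Q(v)$ stochastically dominates a binomial variable with parameters $n$ and $p(v)$. Chernoff's bound gives $\mathbb P(p(v)-\bar Q(v)>s\varphi_v)\le e^{-s^2/2}$. The summand therefore has expectation at most
$$\varphi_v\int_\lambda^\infty e^{-s^2/2}\,ds\le\varphi_v\,e^{-\lambda^2/2}\le\varphi_v/T .$$
Each of the $T$ levels below the root is an antichain, so $\sum_{v\ne h_0}\varphi_v\le T\Phi$. Hence $\mathbb E\,\nu(\bar Q)\le(\lambda+1)\Phi$. □

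## D Proofs of the corollaries

*Proof of Corollary 1.* The family realizes every $q_Q$ with $Q\in\mathcal K$: take the unknown emission law to be $2(Q-p)$ on the leaves. The proof of Theorem 1 therefore applies within the family, with $F\subseteq\{1,\dots,N\}$. Here $u=1/2$ and
$$\Phi=N\varphi\big(\tfrac1{2N}\big)=\min\big\{\tfrac12,\sqrt{N/(2n)}\big\}\ge\rho/2 .$$
This gives the lower bound in (a). Theorem 3 gives an error of at most $\min\{1,\sqrt{(N+1)/n}\}\le2\rho$.

For (b), the estimator is a learner in our sense, since a learner can draw the $m$ episodes from $p$ itself. By Theorem 1, it suffices to show that $\mathbb E\,\nu(\hat Q)\le2\sqrt{N/m}$ throughout the family.

Let $\bar p$ be the empirical law of the logged episodes, and $\hat p$ the observational law of the fitted model. The first paragraph of the proof of Lemma 1 gives $\hat Q(y)\ge\hat p(y)$ for every leaf $y$. If the fitted model has a random $o_0$, conditioning on it only increases the left side. Hence $\nu(\hat Q)\le\mathrm{TV}(p,\hat p)$.

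Let $n_{\mathrm A}$ be the number of online episodes that play A, and $\bar Q$ their empirical law. The true environment belongs to the model class, and it gives probability one to the outcome of B. Comparing its likelihood with that of the maximizer yields
$$m\,\mathrm{KL}(\bar p\,\|\,\hat p)\le m\,\mathrm{KL}(\bar p\,\|\,p)+n_{\mathrm A}\,\mathrm{KL}(\bar Q\,\|\,Q),$$
where the last term is zero if $n_{\mathrm A}=0$.

Both $p$ and $Q$ have at most $N+1$ support points. Since $\mathrm{KL}\le\chi^2$, each term on the right has expectation at most $N$. Pinsker's and Jensen's inequalities now give
$$\mathbb E\,\mathrm{TV}(p,\hat p)\le\mathbb E\,\mathrm{TV}(p,\bar p)+\mathbb E\,\mathrm{TV}(\bar p,\hat p)\le\sqrt{\frac N{2m}}+\sqrt{\frac Nm}\le2\sqrt{\frac Nm}.\qquad\square$$

*Proof of Corollary 2.* Consider the first $T-1$ steps, with $\pi$ playing 0. Then $u=1/2$, and there are $2^{T-1}$ leaves with $p(y)=2^{-T}$. Hence $\Phi\ge\frac12\min\{1,\sqrt{2^T/n}\}$.

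A coherent model of these steps remains coherent when extended by the copy rule, so Lemma 1 realizes the extension. The last step can be simulated without data. A coherent learner for horizon $T$ therefore gives one for horizon $T-1$.

The true value of $\pi_F$ is $Q(F)$. Let $\hat V_F$ be its value in the learned model, let $\Omega=\{0,1\}^{T-1}$, and put $\gamma(y,a)=\hat q(1\mid y,a)$. Then
$$|\hat V_F-\hat Q(F)|\le\sum_y\hat Q(y)\big(1-\gamma(y,1)\big)+\sum_y\hat Q(y)\,\gamma(y,0)=|\hat V_\Omega-1|+|\hat V_\emptyset| .$$
The true values of $\pi_\Omega$ and $\pi_\emptyset$ are 1 and 0. It follows that
$$\mathbb E|\hat Q(F)-Q(F)|\le3\max_{F'}\mathbb E|\hat V_{F'}-Q(F')| .$$
Theorem 1 now gives the lower bound $\min\{1,\sqrt{2^T/n}\}/2736$.

For the upper bound, apply Theorem 3 to the first $T-1$ steps and append the copy rule. The statement about online frequencies is (1). □
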